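\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{appr}{Approach}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Polynomial-time FROG-PR of analytic signals]{FROG phase retrieval of analytic signals from $N+2$ measurements in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Ma and Han reconstructed generic analytic signals of even length $N$ from $3N/2+1$ frequency-resolved optical gating (FROG) measurements, assuming that the delay step $L$ is odd and $\lceil N/L\rceil\ge5$. We show that efficient reconstruction needs hardly more measurements than uniqueness does. For $L=1$ we give $N+2$ measurements from which all but an exponentially small fraction of signals can be computed in polynomially many bit operations. No set of $N$ measurements determines a generic signal, so this count is within one of the minimum. For every $L<N/2$ with $L\ne N/3$, odd or even, and every $s\ge1$, we also reconstruct generic signals from at most $N+1+(N-6)/(2s)$ measurements in $O(2^sN^2)$ arithmetic operations.
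\end{abstract}
\maketitle

\section{Introduction}

Phase retrieval (PR) is the problem of recovering a signal from the moduli of measurements, typically those of its Fourier transform. In one dimension the Fourier moduli alone leave many solutions \cite{BP}. Frequency-resolved optical gating (FROG), a standard technique for ultrashort laser pulses, collects more information by multiplying the signal by delayed copies of itself.

Let $1\le L\le N$, and extend $\z=(z_0,\dots,z_{N-1})\in\C^N$ periodically. Its {\bf $[N,L]$-FROG measurement} at $(k,m)$ is
\begin{equation}\label{frog}
|\hat y_{k,m}|^2=\Big|\sum_{j=0}^{N-1}z_jz_{j+mL}e^{-2\pi\ii kj/N}\Big|^2,
\qquad 0\le k<N,\quad 0\le m<\lceil N/L\rceil .
\end{equation}
Bendory, Edidin and Eldar proved the following result for bandlimited signals.

\begin{theo}[\cite{BEE}]
If $B\le N/2$, $L$ divides $N$ and $N/L\ge4$, then $3B$ FROG measurements determine a generic $B$-bandlimited signal up to rotation, translation and reflection.
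\end{theo}

Let $N=2n$ and $\hat z_k=\sum_jz_je^{-2\pi\ii kj/N}$. The signal $\z$ is {\bf analytic} if its imaginary part is the discrete Hilbert transform of its real part. Equivalently, $\hat z_0,\hat z_n\in\R$ and $\hat z_k=0$ for $n<k<N$ \cite[Proposition 2.1]{LMH}. Such signals have bandwidth $N/2+1$ and form a real vector space of dimension $N$. A property holds for {\bf generic} analytic signals if it holds outside the zero set of a nonzero polynomial on this space. The {\bf ambiguity} is the group generated by the sign change, the integer translations and the reflection $z_j\mapsto\overline{z_{-j}}$.

\begin{theo}[Li, Ma and Han \cite{LMH}]\label{old}
If $N$ is even, $L$ is odd and $\lceil N/L\rceil\ge5$, then $3N/2+1$ FROG measurements determine a generic analytic signal up to the ambiguity.
\end{theo}

The case of even $L$ is left open in \cite{LMH}. Both proofs above are constructive: each Fourier coefficient is located as the common point of three circles. With only two circles per coefficient, the number of candidates may double at every step. The difficulty is therefore to lower the number of measurements while keeping an efficient reconstruction. Our main result (see Theorem \ref{main}) does this.

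\begin{theo}\label{intro1}
Let $N\ge6$ be even and $L=1$. An explicit set of $N+2$ FROG measurements determines a generic analytic signal up to the ambiguity. Moreover, given $0<\delta\le1/2$ and these measurements to $O(N^3\log(N/\delta))$ bits, a deterministic algorithm recovers the signal to accuracy $\delta$ in time polynomial in $N$ and $\log(1/\delta)$. It succeeds for all but a fraction $\delta$, by volume, of the analytic signals with $\max_k|\hat z_k|\le1$.
\end{theo}

For general $L$ we obtain a trade-off between measurements and time, together with a lower bound (see Theorems \ref{trade} and \ref{lower}).

\begin{theo}\label{intro2}
Let $N\ge6$ be even.

{\rm(i)} If $L<N/2$, $L\ne N/3$ and $s\ge1$ is an integer, then a generic analytic signal can be computed, up to the ambiguity, from at most $N+1+(N-6)/(2s)$ FROG measurements in $O(2^sN^2)$ exact arithmetic operations.

{\rm(ii)} For every $L$ and every set of at most $N$ FROG measurements, a generic analytic signal is not determined up to the ambiguity.
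\end{theo}

Part (i) covers every $L$ with $\lceil N/L\rceil\ge4$, so it contains Theorem \ref{old} and settles the even case raised there. The choice $s=1$ gives $3N/2-2$ measurements. The choice $s=\lceil\log_2N\rceil$ gives $N+O(N/\log N)$ measurements and $O(N^3)$ operations. The choice $s=N/2$ gives the minimum $N+1$, but with an exponential time bound. Theorem \ref{intro1} shows that, for $L=1$, one further measurement makes polynomial time possible.

The proof of Theorem \ref{intro1} does not use circles. We spend $N$ measurements on two frequencies, and they determine the signal up to $N/2-1$ independent signs. The product of two more measurements gives one \emph{linear} equation for all these signs, which we solve by lattice reduction.

Several ingredients have precedents. The description of Fourier PR ambiguities by flipping zeros is classical. Beinert and Plonka \cite{BP} used it to show that one additional modulus gives uniqueness for almost all signals, and Huang and Xu \cite{HX} obtained worst-case hardness results for Fourier PR from a partition problem. The lattice step follows Lagarias and Odlyzko \cite{LO} and Frieze \cite{Fr}. It has been applied to real Gaussian PR \cite{AHSS,SZB} and to bit retrieval \cite{El}. Theorem \ref{intro2}(i) refines the circle recursion of \cite{BEE,LMH} in the manner of branch-and-prune methods \cite{LLM}, and its induction resembles the treatment of $1$-extensions in global rigidity \cite{JJS}. The analogue of Theorem \ref{intro2}(ii) for moduli of linear measurements is due to Xu \cite{Xu}.

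For FROG itself, recovery from spectrally incomplete traces was demonstrated numerically in \cite{SLAC}. Gradient and convex methods are studied in \cite{PBEA,Pi}. The former converge to critical points, and the guarantees for the latter are conditional on a dual certificate.

\medskip
\noindent{\bf Outline of the paper.} Section 2 rewrites the measurements so that the ambiguity becomes continuous. Section 3 gives the two reconstruction approaches and the precise statements. The longer proofs are in Section 4, and Section 5 records what remains open.

\section{The ambiguity and a normal form}

Throughout, $N=2n\ge6$ and $\theta_m=2\pi mL/N$. We identify an analytic signal with
\[
a=(a_0,\dots,a_n)=(\hat z_0,\dots,\hat z_n)\in\A:=\R\times\C^{n-1}\times\R .
\]
For any $a\in\C^{n+1}$ and $0\le k\le N$, put
\[
R_k(a,\phi)=e^{-\ii k\phi/2}\sum_{j+l=k}a_ja_le^{\ii l\phi}=\sum_{j+l=k}a_ja_l\cos\frac{(j-l)\phi}{2},
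\]
where $0\le j,l\le n$. Define
\[
F_{k,m}(a)=|R_k(a,\theta_m)|^2\quad(1\le k<N),\qquad
F_{0,m}(a)=\big(|a_0|^2+(-1)^{mL}|a_n|^2\big)^2 .
\]
Write $a\sim b$ if there are real $\alpha,\beta$ such that $b$ or $\bar b$ equals $(e^{\ii(\alpha+j\beta)}a_j)_{j=0}^n$. Every $a$ with $a_0a_1\ne0$ is equivalent to a point of
\[
U:=(0,\infty)^2\times\C^{n-1},
\]
and this point is unique up to conjugation.

\begin{prop}\label{normal}
{\rm(i)} For $a\in\A$ we have $N^2|\hat y_{k,m}|^2=F_{k,m}(a)$.

{\rm(ii)} Each $F_{k,m}$ is constant on equivalence classes, and every class meets $\A$.

{\rm(iii)} If $a,b\in\A$ and $a_0a_n\ne0$, then $a\sim b$ if and only if the two signals agree up to the ambiguity.

{\rm(iv)} If $E\subset U$ is a null set, then so is the set of $a\in\A$ equivalent to a point of $E$.
\end{prop}

\begin{proof}
Fourier inversion in \eqref{frog} gives $N\hat y_{k,m}=\sum_{j+l\equiv k\ (N)}a_ja_le^{\ii l\theta_m}$. For $k\ne0$ the congruence is an equality. For $k=0$ the sum is $a_0^2+(-1)^{mL}a_n^2$. This proves (i).

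The pair $(\alpha,\beta)$ multiplies $R_k$ by $e^{\ii(2\alpha+k\beta)}$, and $R_k(\bar a,\phi)=\overline{R_k(a,\phi)}$. We can always choose $\alpha,\beta$ to make $a_0$ and $a_n$ real. This proves (ii). If $a_0,a_n$ are real and nonzero, they remain real exactly when $\alpha\in\pi\Z$ and $\beta\in(2\pi/N)\Z$. Since reflection conjugates $a$, (iii) follows.

Finally, the points of $\A$ equivalent to $b\in U$ with $b_n\ne0$ are $\pm(b_je^{\ii j(\pi l-\arg b_n)/n})_j$, $l\in\Z$, and their conjugates. These are locally smooth maps between $N$-dimensional spaces, so they send null sets to null sets. The set $\{a\in\A:a_n=0\}$ is null, and (iv) follows.
\end{proof}

The exceptional sets in our generic statements are semialgebraic by the Tarski--Seidenberg theorem. A null semialgebraic set lies in the zero set of a nonzero polynomial \cite[Chapter 2]{BCR}. Hence it suffices to prove those statements almost everywhere, either in $\A$ or in $U$.

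\section{The Main Results}

After collecting some tools, we reduce FROG-PR with $L=1$ to one equation for signs (subsection \ref{s:sign}) and solve that equation (subsection \ref{s:main}). Subsection \ref{s:trade} treats general $L$, and subsection \ref{s:lower} gives the lower bound.

\subsection{Auxiliary results}
We use three published results.

\begin{itemize}
\item[(A)] \cite{LLL} Given a basis of an integer lattice of rank $n$, the LLL algorithm finds in polynomial time a nonzero lattice vector at most $2^{(n-1)/2}$ times as long as a shortest one.
\item[(B)] \cite[Appendix A]{Os} The zeros of $x^D+\sum_{j=1}^Df_jx^{D-j}$ and $x^D+\sum_{j=1}^Dg_jx^{D-j}$ can be paired at distances at most $2D(\sum_j|f_j-g_j|\Gamma^{D-j})^{1/D}$, where $\Gamma=2\max_j\{|f_j|^{1/j},|g_j|^{1/j}\}$.
\item[(C)] \cite{Pan} All complex zeros of a rational polynomial, with multiplicity, can be approximated within $2^{-p}$ in time polynomial in $p$ and the input length.
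\end{itemize}

\begin{lem}\label{triangle}
Let $u_1,u_2,u_3\in\C$ be noncollinear and let $u_1',u_2',u_3'\in\C$. Suppose that for every $x$ in a set of positive area there is $x'$ with $|x'-u_j'|=|x-u_j|$ for $j=1,2,3$. Then $|u_j'-u_l'|=|u_j-u_l|$ for all $j,l$.
\end{lem}

\begin{proof}
Translate so that $u_1=u_1'=0$. Let $B$ and $B'$ be the real $2\times2$ matrices with rows $u_2,u_3$ and $u_2',u_3'$. Subtracting the squared equations gives $B'x'=Bx+c$ with $c$ constant. Since $B$ is invertible, the range of $B'$ has positive area, so $B'$ is invertible. Thus $x'=Wx+c'$ with $W=B'^{-1}B$. The polynomial identity $|Wx+c'|^2=|x|^2$ holds on a set of positive area, hence everywhere. So $W$ is orthogonal, and $B'W=B$ gives $u_j'=Wu_j$.
\end{proof}

\subsection{Reduction to one equation for signs}\label{s:sign}
In this subsection and the next, $L=1$, so $\theta_m=\pi m/n$. Put $d_k=\lfloor k/2\rfloor$ and
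\begin{equation}\label{Omega}
\Omega=\{(k,m):k\in\{n-1,n\},\ 0\le m\le2d_k\}\cup\{(1,0),(N-2,0)\}.
\end{equation}
Since $d_{n-1}+d_n=n-1$, we have $\#\Omega=N+2$.

Let $a\in\C^{n+1}$, $k\in\{n-1,n\}$ and $c_{k,l}=a_la_{k-l}$. Since $c_{k,l}=c_{k,k-l}$, there is a unique polynomial $P_k$ of degree at most $d_k$ with
\begin{equation}\label{Pk}
\sum_{l=0}^kc_{k,l}X^l=(1+X)^{k-2d_k}X^{d_k}P_k(X+X^{-1}).
\end{equation}
The coefficient of $x^{d_k-l}$ in $P_k(x)$ is $c_{k,l}$ plus a fixed linear combination of $c_{k,0},\dots,c_{k,l-1}$.

Let $H_k=P_k\overline{P_k}$, where the bar conjugates the coefficients. Its coefficient of $x^{2d_k}$ is $h_k=|a_0a_k|^2$. Taking $X=e^{\ii\theta_m}$ in \eqref{Pk} gives
\begin{equation}\label{interp}
F_{k,m}(a)=\big(2\cos(\theta_m/2)\big)^{2(k-2d_k)}H_k(2\cos\theta_m),\qquad0\le m\le2d_k .
\end{equation}
The $2d_k+1$ nodes are distinct. The first factor is $1$ for even $k$, and is nonzero for odd $k$ because then $m\le n-1$. Hence the measurements determine $H_{n-1}$ and $H_n$.

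Suppose that $a_0a_{n-1}a_n\ne0$. Write
\[
P_k(x)=c_{k,0}\prod_{j\in I_k}(x-\xi_j),\qquad I_n=\{1,\dots,d_n\},\quad I_{n-1}=\{d_n+1,\dots,n-1\}.
\]
The zeros of $H_k$ give the numbers $\zeta_j=\Re\xi_j+\ii|\Im\xi_j|$, so only the signs of the $\Im\xi_j$ are missing. Let $\kappa_j=1$ on $I_n$ and $\kappa_j=2$ on $I_{n-1}$. Let $\chi=1$ for odd $n$ and $\chi=2$ for even $n$. The following numbers are computable from the measurements:
\begin{equation}\label{t}
t_j=\kappa_j\Im\zeta_j\quad(1\le j<n),\qquad
t_0=\bigg(\frac{F_{1,0}F_{N-2,0}}{4h_{n-1}h_n}-\Big(\chi-\sum_{j=1}^{n-1}\kappa_j\Re\zeta_j\Big)^2\bigg)^{1/2}.
\end{equation}

Once the $\xi_j$ are known, the signal is easy to find. Choose $\alpha,\beta$ so that $c_{n-1,0}$ and $c_{n,0}$ become positive. Then $c_{k,0}=\sqrt{h_k}$, and \eqref{Pk} gives every $c_{k,l}$. If $a$ has no zero entry, it is determined up to sign by
\begin{equation}\label{unzip}
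a_{d_n}^2=c_{2d_n,d_n},\qquad \frac{a_{l+1}}{a_l}=\frac{c_{n,l+1}}{c_{n-1,l}}\quad(0\le l<n).
\end{equation}

\begin{theo}\label{sign}
Let $a\in\C^{n+1}$ and $a_0a_{n-1}a_n\ne0$. Then
\begin{equation}\label{partition}
t_0=\Big|\sum_{j=1}^{n-1}\kappa_j\Im\xi_j\Big| .
\end{equation}
Suppose also that $a$ has no zero entry, and that $S_J:=\sum_{j\in J}\kappa_j\Im\xi_j\ne0$ for every nonempty proper subset $J$ of $\{1,\dots,n-1\}$. Then every $b\in\C^{n+1}$ with $F_{k,m}(b)=F_{k,m}(a)$ on $\Omega$ is equivalent to $a$.
\end{theo}

\begin{proof}
Put $\rho_{k,l}=c_{k,l}/c_{k,0}$. By \eqref{Pk},
\[
\sum_l\rho_{k,l}X^l=(1+X)^{k-2d_k}\prod_{j\in I_k}(X^2-\xi_jX+1).
\]
The coefficient of $X$ gives $\rho_{k,1}=k-2d_k-\sum_{j\in I_k}\xi_j$. Therefore
\begin{align*}
R_1(a,0)R_{N-2}(a,0)&=2a_0a_1(a_{n-1}^2+2a_{n-2}a_n)\\
&=2c_{n-1,0}c_{n,0}(\rho_{n,1}+2\rho_{n-1,1})
=2c_{n-1,0}c_{n,0}\Big(\chi-\sum_j\kappa_j\xi_j\Big).
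\end{align*}
Taking squared moduli proves \eqref{partition}.

The vector $b$ has the same $H_{n-1}$ and $H_n$ as $a$. Hence $b_0b_{n-1}b_n\ne0$, and the zeros attached to $b$ arise by conjugating the $\xi_j$ with $j$ in some set $J$. Applying \eqref{partition} to both vectors gives $|S_{J^c}+S_J|=|S_{J^c}-S_J|$, that is, $S_JS_{J^c}=0$. So $J$ or $J^c$ is empty. After conjugating $b$ if necessary, the zeros agree. After the normalization preceding \eqref{unzip}, all $c_{k,l}$ agree, and \eqref{unzip} gives $b=\pm a$.
\end{proof}

\subsection{Recovery from $N+2$ measurements}\label{s:main}
Fix $0<\delta\le1/2$ and put $M=\lceil2N/\delta\rceil$, so that $M\ge8n\ge24$. Equip $\A_1=\{a\in\A:\max_j|a_j|\le1\}$ with the uniform probability measure.

\begin{lem}\label{good}
With probability at least $1-\delta$, a point $a\in\A_1$ satisfies
\begin{gather}
|a_j|\ge1/M\quad\text{for }0\le j\le n,\label{G1}\\
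\Big|\sum_{j=1}^{n-1}\nu_j\Im\xi_j\Big|>M^{-7n^2}\quad\text{for all }\nu\in\Z^{n-1}\text{ with }0<\max_j|\nu_j|\le4^{n+1}.\label{G2}
\end{gather}
\end{lem}

The proof is in subsection \ref{p:good}.

\begin{appr}\label{A1}
{\bf Input:} $\delta$ and approximations of the measurements indexed by $\Omega$.

\noindent{\bf Step 1:} Compute $H_{n-1}$ and $H_n$ from \eqref{interp} by Lagrange interpolation.

\noindent{\bf Step 2:} Compute their zeros $\zeta_j$ in the upper half-plane, and then $t_0,\dots,t_{n-1}$ from \eqref{t}, replacing a negative radicand by $0$. Round $M^{8n^2}t_j$ to the nearest integer $T_j$.

\noindent{\bf Step 3:} Let $e_0,\dots,e_{n-1}$ be the standard basis of $\Z^n$. Apply LLL to the vectors $(e_j,T_j)\in\Z^{n+1}$, obtaining $(\nu,\sum_j\nu_jT_j)$. Set $\xi_j=\Re\zeta_j-\ii(\nu_j/\nu_0)\Im\zeta_j$.

\noindent{\bf Step 4:} Compute $a$ from $P_k=\sqrt{h_k}\prod_{j\in I_k}(x-\xi_j)$, \eqref{Pk} and \eqref{unzip}. Multiply $a_j$ by $e^{\ii(\alpha+j\beta)}$, with $\alpha,\beta$ chosen to make $a_0$ and $a_n$ positive.

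\noindent{\bf Output:} the signal with Fourier transform $(a_0,\dots,a_n,0,\dots,0)$.
\end{appr}

\begin{theo}\label{main}
Let $N\ge6$ be even and $L=1$.

{\rm(i)} The $N+2$ measurements indexed by \eqref{Omega} determine a generic analytic signal up to the ambiguity.

{\rm(ii)} There is an absolute constant $C$ with the following property. Suppose that $a\in\A_1$ satisfies \eqref{G1} and \eqref{G2}, and that each of these measurements is given with error at most $2^{-p}$, where $p=\lceil Cn^3\log_2M\rceil$. Then Approach \ref{A1} runs in a number of bit operations polynomial in $N$ and $\log(1/\delta)$. Its output is within $\delta$, in every entry, of a signal that agrees with $\z$ up to the ambiguity.
\end{theo}

The proof is in subsection \ref{p:main}. Together with Lemma \ref{good}, this gives Theorem \ref{intro1}.

\subsection{Recovery for general $L$}\label{s:trade}
Assume now that $L<N/2$ and $L\ne N/3$. Then the delays $m=0,1,2$ are available, $\theta:=\theta_1$ lies in $(0,\pi)$, and $w=e^{\ii\theta}$ has order at least $4$.

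For $k\ge3$ put $m_k=1$ if $w^k\ne-1$ and $m_k=2$ otherwise, and let $\phi_k=m_k\theta$. Then
\begin{equation}\label{phi}
\cos(k\phi_k/2)\ne0,\qquad e^{\ii\phi_k}\ne1,\qquad e^{\ii\phi_k}=-1\ \Longrightarrow\ k\equiv2\pmod4 .
\end{equation}
Indeed, $e^{\ii\phi_k}=-1$ forces $w=\ii$ and $w^k=-1$.

For $3\le k\le n$, $a_0\ne0$ and $\cos(k\phi/2)\ne0$, we have $R_k(a,\phi)=2a_0\cos(k\phi/2)(a_k-v_k^\phi)$, where
\begin{equation}\label{center}
v_k^\phi=-\frac1{2a_0\cos(k\phi/2)}\sum_{l=1}^{k-1}a_la_{k-l}\cos\frac{(k-2l)\phi}2 .
\end{equation}
Write $u_k=v_k^0$ and $v_k=v_k^{\phi_k}$. Given $a_0,\dots,a_{k-1}$, the measurements at $(k,0)$ and $(k,m_k)$ place $a_k$ on two circles, with centers $u_k$ and $v_k$.

Call $k$ \emph{admissible} if $w^k\notin\{-1,\ii,-\ii,w,w^2,w^3\}$. Any seven consecutive integers contain an admissible one. This follows by counting if the order of $w$ is at least $7$; otherwise take a multiple of the order.

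Fix an integer $s\ge1$. Let $K_0=2$, and let $K_{j+1}$ be the least admissible integer that is at least $K_j+s$. Thus $K_1\ge4$ and $s\le K_{j+1}-K_j\le s+6$. To each level $K_j<n$ with $j\ge1$ we attach the \emph{test} $(K_j,2)$. To level $n$ we attach the test $(0,0)$ if $n\ge4$, and $(4,0)$ if $n=3$. Let $\Omega_s$ consist of the tests and
\[
(1,0),\ (2,0),\ (2,1),\ (2,2),\qquad (k,0),\ (k,m_k)\quad(3\le k\le n).
\]
There are at most $1+(n-3)/s$ tests, so $\#\Omega_s\le N+1+(N-6)/(2s)$.

\begin{appr}\label{A2}
{\bf Input:} the measurements indexed by $\Omega_s$.

\noindent{\bf Step 1:} Interpolate the values $F_{2,m}$ at the nodes $x=\cos m\theta$, $m=0,1,2$, by
\[
4a_0^2|a_2|^2x^2+4a_0a_1^2(\Re a_2)x+a_1^4 .
\]
Using also $F_{1,0}=4a_0^2a_1^2$, find $a_0>0$, $a_1>0$ and $a_2$ with $\Im a_2\ge0$. Start a list with $(a_0,a_1,a_2)$.

\noindent{\bf Step 2:} For $k=3,\dots,n$, replace each member of the list by its extensions by the common points of its two circles. If level $k$ has a test, delete the members that fail to reproduce that measurement.

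\noindent{\bf Output:} the remaining vector, which represents the class of $\z$ as in Proposition \ref{normal}.
\end{appr}

\begin{theo}\label{trade}
Let $N\ge6$ be even, $L<N/2$ and $L\ne N/3$. A generic analytic signal is determined up to the ambiguity by the measurements indexed by $\Omega_s$. Given $\cos(\theta/2)$, Approach \ref{A2} computes its normal form in $O(2^sN^2)$ exact arithmetic operations, counting square roots and comparisons.
\end{theo}

The proof is in subsection \ref{p:trade}.

\subsection{The lower bound}\label{s:lower}

\begin{theo}\label{lower}
Let $N\ge6$ be even and $1\le L\le N$. Fix any set of at most $N$ pairs $(k,m)$. For a generic analytic signal $\z$, there is an analytic signal that has the same measurements at these pairs and does not agree with $\z$ up to the ambiguity.
\end{theo}

The proof is in subsection \ref{p:lower}.

\section{The Proofs}

\subsection{Proof of Lemma \ref{good}}\label{p:good}
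Condition \eqref{G1} fails with probability at most $(n+1)/M\le\delta/2$. When it holds, the ratios $\rho_{k,l}=c_{k,l}/c_{k,0}$ satisfy $M^{-2}\le|\rho_{k,l}|\le M^2$. Each $\xi_j$ equals $X+X^{-1}$ for a zero $X$ of \eqref{Pk} with $|X|\ge1$. Cauchy's bound gives $|X|\le1+M^2$, so
\begin{equation}\label{rootbound}
|\xi_j|\le2M^2 .
\end{equation}

Put $\eta=M^{-7n^2}$. Fix $a_0,a_n$ and a nonzero $\nu\in\Z^{n-1}$. Let $E$ be the set of $(a_1,\dots,a_{n-1})$ such that $a\in\A_1$ satisfies \eqref{G1} and $|\sum\nu_j\Im\xi_j|\le\eta$ for some numbering of the zeros of $P_n$ and $P_{n-1}$. We bound $\vol E$ by two changes of variables.

Let $V:\C^{n-1}\to\C^{n-1}$ send the zeros $(\xi_j)$ to the ratios $(\rho_{k,l})$, where $k\in\{n-1,n\}$ and $1\le l\le d_k$. Let $\Psi$ send $(a_1,\dots,a_{n-1})$ to the same ratios. Then $\Psi(E)\subset V(S)$, where
\[
S=\Big\{\xi\in\C^{n-1}:\max_j|\xi_j|\le2M^2,\ \Big|\sum\nu_j\Im\xi_j\Big|\le\eta\Big\}.
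\]
Integrating first in a coordinate $\Im\xi_j$ with $\nu_j\ne0$ gives $\vol S\le2\eta(4M^2)^{2n-3}\le\eta M^{6n}$.

The ratios are related to the coefficients of $P_k/c_{k,0}$ by a unitriangular affine map. Hence the complex Jacobian of $V$ is, up to sign, the product of the Vandermonde determinants of $(\xi_j)_{j\in I_n}$ and $(\xi_j)_{j\in I_{n-1}}$. The real Jacobian is its squared modulus, which is at most $(4M^2)^{n^2/2}\le M^{3n^2/2}$ on $S$. Therefore
\begin{equation}\label{VS}
\vol V(S)\le\eta M^{3n^2/2+6n}.
\end{equation}

The map $\Psi$ is a monomial map with an integer exponent matrix $B$. We claim that $\det B\ne0$. Let $Bx=0$ and set $x_0=x_n=0$. Then $x_l+x_{n-l}=0$ for $0\le l\le n$, and $x_l+x_{n-1-l}=x_{n-1}$ for $0\le l<n$. Subtracting gives $x_{l+1}-x_l=-x_{n-1}$ for all $l$. An arithmetic progression with $x_0=x_n=0$ vanishes, which proves the claim.

Thus $\Psi$ is $|\det B|$-to-one on $(\C\setminus\{0\})^{n-1}$. Its complex Jacobian is $\det B\cdot\prod\rho_{k,l}/\prod_{j=1}^{n-1}a_j$, whose modulus on $E$ is at least $|\det B|M^{-2n}$. The area formula gives
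\[
|\det B|^2M^{-4n}\vol E\le|\det B|\vol V(S).
\]
Since $|\det B|\ge1$, \eqref{VS} yields $\vol E\le\eta M^{3n^2/2+10n}\le\eta M^{5n^2}$, where we used $n\ge3$.

The density of $(a_1,\dots,a_{n-1})$ is at most $1$, and \eqref{G2} involves at most $4^{(n+2)(n-1)}\le M^{n^2}$ vectors $\nu$. So the probability that \eqref{G1} holds and \eqref{G2} fails is at most $\eta M^{6n^2}=M^{-n^2}\le\delta/2$. \qed

\subsection{Proof of Theorem \ref{main}}\label{p:main}
Conditions \eqref{G1} and \eqref{G2} imply the hypotheses of Theorem \ref{sign}. Letting $\delta\to0$ in Lemma \ref{good}, we see that those hypotheses hold almost everywhere in $\A_1$. They are invariant under scaling, so they hold almost everywhere in $\A$. Proposition \ref{normal} now gives (i).

For (ii), all implied constants are absolute. We round intermediate results to $O(p)$ bits, so that rounding errors are absorbed in the bounds below. Trigonometric functions, arguments and square roots can be evaluated to this precision in polynomial time. With (A) and (C), this shows that every step takes polynomial time. It remains to prove correctness.

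\subsubsection{Steps 1 and 2}
The nodes $2\cos(\pi m/n)$ lie in $[-2,2]$ and are separated by at least $4\sin^2(\pi/2n)\ge4/n^2$. For odd $k$ we also have $2\cos(\theta_m/2)\ge2/n$ in \eqref{interp}. Lagrange's formula therefore gives the coefficients of $H_k$ with error $M^{O(n)}2^{-p}$. Since $M^{-4}\le h_k\le1$, the same holds for the monic polynomial $H_k/h_k$, whose coefficients are bounded by $M^{O(n)}$ because of \eqref{rootbound}.

The degree is at most $n$. By (B) and (C), the zeros are computed with error $M^{O(n)}2^{-p/n}$. Given any constant $C'>7$, we can thus choose $C$ so that all errors so far are at most $\tau:=M^{-C'n^2}$.

By \eqref{G2}, $|\Im\xi_j|>M^{-7n^2}>\tau$. So exactly $d_k$ computed zeros of $H_k$ lie in the upper half-plane, and they approximate the $\zeta_j$, $j\in I_k$, in some order. We number the $\xi_j$ accordingly. The numbers $t_0^2,t_1,\dots,t_{n-1}$ are then computed with error $M^{O(1)}\tau$, and $t_0$ with error $M^{O(1)}\sqrt\tau$. For large $C'$, the exact values $t_j$ satisfy
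\begin{equation}\label{round}
|T_j-M^{8n^2}t_j|\le1\qquad(0\le j<n).
\end{equation}

\subsubsection{Step 3}
Replacing $a$ by $\bar a$ changes neither the measurements nor \eqref{G1} and \eqref{G2}. So assume that $\sum\kappa_j\Im\xi_j\ge0$, and let $\epsilon_j$ be the sign of $\Im\xi_j$. Then \eqref{partition} reads $t_0=\sum_{j\ge1}\epsilon_jt_j$.

By \eqref{round}, the lattice vector with coefficients $(-1,\epsilon_1,\dots,\epsilon_{n-1})$ has length at most $\sqrt{n+n^2}$. By (A), the vector returned by LLL has length at most $2^{(n-1)/2}(n+1)\le4^n$. Using \eqref{round} again,
\[
\Big|\sum_{j=1}^{n-1}\kappa_j\epsilon_j(\nu_j+\nu_0\epsilon_j)\Im\xi_j\Big|
=\Big|\sum_{j=0}^{n-1}\nu_jt_j\Big|\le\frac{(n+1)4^n}{M^{8n^2}}\le M^{-7n^2}.
\]
The integer coefficients on the left have modulus at most $4^{n+1}$, so they all vanish by \eqref{G2}. Thus $\nu_j=-\nu_0\epsilon_j$ for $j\ge1$, and $\nu_0\ne0$ because $\nu\ne0$. Step 3 therefore recovers each $\xi_j$ within $\tau$.

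\subsubsection{Step 4}
Let $a'\sim a$ be normalized as before \eqref{unzip}. Its products $c_{k,l}$ have moduli in $[M^{-2},1]$. By \eqref{rootbound}, they are computed with error $M^{O(n)}\tau$. By \eqref{unzip}, each $a_j'$ is a product of one square root and $O(n)$ factors $c_{k,l}^{\pm1}$. So we obtain $a'$ or $-a'$ with relative error $M^{O(n)}\tau$ in every entry.

The arguments of the first and last entries have the same error, modulo $2\pi$. Hence the computed pair $(\alpha,\beta)$ is within $M^{O(n)}\tau$ of a pair that makes the exact first and last entries positive. The computed vector is therefore within $M^{O(n)}\tau$ of a point of $\A$ equivalent to $a$. The inverse Fourier transform preserves this bound, which is at most $\delta$ for large $C'$. Proposition \ref{normal}(iii) completes the proof. \qed

\subsection{Proof of Theorem \ref{trade}}\label{p:trade}
The idea is that a test at level $k$ acts as a third circle at every lower level. Put $\sigma_{k,l}(\phi)=\sin(l\phi/2)\sin((k-l)\phi/2)$. From \eqref{center},
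\begin{equation}\label{diff}
u_k-v_k^\phi=\frac1{a_0\cos(k\phi/2)}\sum_{l=1}^{k-1}\sigma_{k,l}(\phi)\,a_la_{k-l}.
\end{equation}

\subsubsection{Third centers}
Let $U_k=(0,\infty)^2\times\C^{k-1}$, with coordinates $a_0,\dots,a_k$. For $3\le k\le n$, consider polynomials $g$ in $a_2,\dots,a_{k-1}$ whose coefficients are Laurent polynomials in $a_0,a_1$. Call $g$ \emph{$k$-heavy} if it is a combination, possibly zero, of monomials $a_ja_l$ with $2\le j,l<k$ and $j+l>k$. Call $g$ a \emph{$k$-center} if
\begin{itemize}
\item[(C1)] $u_k,v_k,g$ are noncollinear almost everywhere on $U_{k-1}$, and
\item[(C2)] in case $w^{k-1}=1$, the polynomial $g$ is $k$-heavy and does not involve $a_{k-1}$.
\end{itemize}

\begin{lem}\label{noncol}
{\rm(i)} For $k\ge4$, every $k$-heavy $g$ satisfies {\rm(C1)}. For $k=3$, every nonzero constant multiple of $a_2^2/a_1$ does.

{\rm(ii)} If $k\ge4$ is admissible, then $v_k^{2\theta}$ is a $k$-center.
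\end{lem}

\begin{proof}
Fix $a_0,a_1>0$. We have $u_3\ne v_3$ as polynomials, since $\sigma_{3,1}(\phi_3)\ne0$ by \eqref{phi}. For $k\ge4$, the polynomials $u_k$ and $v_k$ are linearly independent. Otherwise, by \eqref{center}, $\cos((k-2l)\phi_k/2)$ would take the same value at $l=1,2,3$. As $\sin(\phi_k/2)\ne0$, this gives $e^{\ii(k-3)\phi_k}=e^{\ii(k-5)\phi_k}=1$. Then $e^{\ii\phi_k}=-1$ and $k$ is odd, contrary to \eqref{phi}.

Suppose that $u_k,v_k,g$ are collinear for a set of $(a_2,\dots,a_{k-1})$ of positive measure. Then the real polynomial $\Im\big((g-u_k)\overline{(v_k-u_k)}\big)$ vanishes identically. The rational function $(g-u_k)/(v_k-u_k)$ takes only real values, so it is a constant $\lambda$ by the open mapping theorem. Thus
\begin{equation}\label{affine}
g=(1-\lambda)u_k+\lambda v_k .
\end{equation}

(i) A $k$-heavy polynomial shares no monomial with $u_k$ or $v_k$. Hence both sides of \eqref{affine} vanish. This contradicts linear independence if $k\ge4$, and $g\ne0$ if $k=3$.

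(ii) Here $\phi_k=\theta$, $\cos k\theta\ne0$, and (C2) is vacuous. By \eqref{diff}, equation \eqref{affine} would make $(\sigma_{k,l}(2\theta))_l$ a multiple of $(\sigma_{k,l}(\theta))_l$. However,
\[
\sigma_{k,l}(2\theta)=2\sigma_{k,l}(\theta)\Big(\cos\frac{k\theta}2+\cos\frac{(k-2l)\theta}2\Big),
\]
and so
\[
\sigma_{k,1}(\theta)\sigma_{k,2}(2\theta)-\sigma_{k,2}(\theta)\sigma_{k,1}(2\theta)
=4\sigma_{k,1}(\theta)\sigma_{k,2}(\theta)\sin\frac{(k-3)\theta}2\sin\frac\theta2 .
\]
This is nonzero, since none of $w,w^2,w^{k-1},w^{k-2},w^{k-3}$ equals $1$.
\end{proof}

\begin{lem}\label{descent}
Let $k\ge4$ and let $g$ be a $k$-center. There are a $(k-1)$-center $g'$ and a constant $\lambda\ne0$ such that $u_k-v_k$ or $u_k-g$ equals $\lambda(a_1/a_0)(a_{k-1}-g')$.
\end{lem}

\begin{proof}
Suppose first that $w^{k-1}\ne1$. Then $e^{\ii(k-1)\phi_k}$ equals $w^{k-1}$ or $w^{-2}$, so $\sigma_{k,1}(\phi_k)\ne0$. By \eqref{diff}, $u_k-v_k$ has the required form with
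\[
g'=-\frac1{2a_1\sigma_{k,1}(\phi_k)}\sum_{l=2}^{k-2}\sigma_{k,l}(\phi_k)\,a_la_{k-l}.
\]
This polynomial is $(k-1)$-heavy. For $k=4$ it is a nonzero multiple of $a_2^2/a_1$, because $\sigma_{4,2}(\phi_4)=\sin^2\phi_4\ne0$ by \eqref{phi}. So (C1) holds by Lemma \ref{noncol}. If $w^{k-2}=1$, then $\sigma_{k,2}(\phi_k)=\sigma_{k,k-2}(\phi_k)=0$ and $g'$ does not involve $a_{k-2}$. So (C2) holds.

Suppose next that $w^{k-1}=1$. Then $k\ge5$, and $u_k-g=-(a_1/a_0)(a_{k-1}-g')$ with
\[
g'=-\frac1{2a_1}\sum_{l=2}^{k-2}a_la_{k-l}-\frac{a_0}{a_1}\,g .
\]
By (C2) for $g$, the polynomial $g'$ is $(k-1)$-heavy. Lemma \ref{noncol} gives (C1), and (C2) is vacuous because $w^{k-2}\ne1$.
\end{proof}

\subsubsection{One test removes all false candidates}
Call $b\in U_k$ a \emph{companion} of $a\in U_k$ if $b_j=a_j$ for $j\le2$ and
\[
|b_j-u_j(b)|=|a_j-u_j(a)|,\qquad|b_j-v_j(b)|=|a_j-v_j(a)|\qquad(3\le j\le k).
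\]
Since $u_j\ne v_j$ almost everywhere, for almost every $a$ the two radii differ at every level $j$. Circles with different radii have at most two common points. So the number of companions at most doubles from one level to the next.

\begin{prop}\label{test}
Let $g$ be a $k$-center. For almost every $a\in U_k$, the only companion $b$ of $a$ with $|b_k-g(b)|=|a_k-g(a)|$ is $a$ itself.
\end{prop}

\begin{proof}
A point of the plane is determined by its distances to three noncollinear points. This settles $k=3$.

Let $k\ge4$, and take $g'$ from Lemma \ref{descent}. By induction, almost every $a'=(a_0,\dots,a_{k-1})$ satisfies the conclusion for $g'$, has finitely many companions, and makes $u_k,v_k,g$ noncollinear. Fix such an $a'$. For each companion $b'\ne a'$ of $a'$, let $E(b')$ be the set of $a_k$ for which there is $b_k$ with
\[
|b_k-f(b')|=|a_k-f(a')|\qquad\text{for }f=u_k,\ v_k,\ g .
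\]
Suppose that $E(b')$ has positive area. By Lemma \ref{triangle}, each of $|u_k-v_k|$ and $|u_k-g|$ takes the same value at $a'$ and at $b'$. Since $b_0=a_0$ and $b_1=a_1$, Lemma \ref{descent} gives $|b_{k-1}-g'(b')|=|a_{k-1}-g'(a')|$. Then $b'=a'$, a contradiction.

Thus almost every $a_k$ avoids the finitely many sets $E(b')$. For such $a_k$, any $b$ as in the statement begins with $a'$, and noncollinearity gives $b_k=a_k$. All sets involved are semialgebraic, so Fubini's theorem completes the proof.
\end{proof}

\subsubsection{Correctness and cost of Approach \ref{A2}}
Take $a\in U$ with $\Im a_2>0$. The nodes $1,\cos\theta,\cos2\theta$ are distinct, because $w$ has order at least $4$. So any vector with the same measurements as $a$ has nonzero first two entries, and is equivalent to some $b\in U$ beginning with the triple $(a_0,a_1,a_2)$ found in Step 1. The truncations of $b$ stay on the list throughout Step 2.

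At level $k$, every member of the list is a companion of $(a_0,\dots,a_k)$. Each test has the form $|b_k-g(b)|=|a_k-g(a)|$. Here $g=v_k^{2\theta}$ for the test $(k,2)$, $g=0$ for the test $(0,0)$, and $g=-a_2^2/(2a_1)$ for the test $(4,0)$ when $n=3$. These are $k$-centers by Lemma \ref{noncol}. By Proposition \ref{test}, for almost every $a$ each test leaves only $(a_0,\dots,a_k)$ on the list. In particular $b=a$, and $a$ is the output.

Consecutive tests are at most $s+6$ levels apart, and the first occurs by level $s+8$. So the list never has more than $2^{s+6}$ members. Extending or testing one member costs $O(n)$ operations, and there are fewer than $n$ levels. \qed

\subsection{Proof of Theorem \ref{lower}}\label{p:lower}
We first choose quadratic forms $q_1,\dots,q_{N-1}$, where $q_j=R_{k_j}(\cdot,\psi_j)$ with $0\le k_j\le N$ and $\psi_j\in\R$, and a real polynomial $f$ on $U$ invariant under conjugation. We require that
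\[
G=(|q_1|^2,\dots,|q_{N-1}|^2):U\to\R^{N-1}
\]
and $f$ together determine the given measurements. If at most one measurement has $k=0$, take that one as $f$, or any one if there is none, and put the others in $G$. If at least two have $k=0$, replace all of these by $|R_0|^2=|a_0|^4$ and $f=|R_N|^2=|a_n|^4$. Add arbitrary forms of this type if there are fewer than $N-1$.

Let $E$ be the set of $a\in U$ whose fiber under $(G,f)$ is $\{a,\bar a\}$. By Proposition \ref{normal}, it suffices to show that the semialgebraic set $E$ is null.

Suppose that $DG$ has rank less than $N-1$ everywhere. Then $(G,f)$ has rank less than $N$. Its maximal rank is attained on an open set of full measure, where its fibers have positive dimension by the constant rank theorem. So $E$ is null. From now on we may assume that $DG$ has rank $N-1$ somewhere, and hence almost everywhere.

\subsubsection{Almost every fiber of $G$ is compact}
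The $k_j$ are not all equal. Otherwise $G$ would be a function of at most $n/2+1$ complex products $a_ja_l$, invariant under their common rotation. Its rank would then be at most $n+1<N-1$.

Let the torus $\mathbb T$ of pairs $(\alpha,\beta)$ act on $\C^{N-1}$ by $x_j\mapsto e^{\ii(2\alpha+k_j\beta)}x_j$. The map $q=(q_j):\C^{n+1}\to\C^{N-1}$ is equivariant. Put $\mu(x)=(|x_j|^2)_j$. We claim that $\mu(Z)$ is null for every $\mathbb T$-invariant algebraic set $Z$ of complex dimension at most $n$. Indeed, points with a zero coordinate are mapped into coordinate hyperplanes. On the rest of $Z$, each fiber of $\mu$ contains a two-dimensional orbit, so the image has dimension at most $2n-2<N-1$.

Let $Y$ be the Zariski closure of $q(\C^{n+1})$. It is irreducible and invariant. Since $\mu(Y)\supset G(U)$ has interior points, the claim shows that $\dim Y=n+1$. Thus each coordinate $a_l$ is algebraic over $\C(q_1,\dots,q_{N-1})$. Clearing denominators in its minimal polynomial gives an identity
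\[
\sum_{j=0}^{D_l}\pi_{l,j}(q(a))\,a_l^j=0,
\]
where the polynomials $\pi_{l,0}$ and $\pi_{l,D_l}$ do not vanish identically on $Y$. Put $\Pi=\prod_l\pi_{l,0}\pi_{l,D_l}$ and
\[
Z=\{x\in Y:\Pi(\gamma x)=0\text{ for all }\gamma\in\mathbb T\}.
\]
This is a proper invariant algebraic subset of $Y$, so $\mu(Z)$ is null.

If $x\in Y\setminus Z$, choose $\gamma$ with $\Pi(\gamma x)\ne0$. The identities above bound every $|a_l|$ and $|a_l|^{-1}$ when $q(a)$ is near $\gamma x$. By equivariance, the same bounds hold when $q(a)$ is near $x$. For $y\notin\mu(Z)$, finitely many such neighborhoods cover the compact set $Y\cap\mu^{-1}(y)$. Hence $G^{-1}(y)$ is a compact subset of $U$.

\subsubsection{The last measurement cannot separate a fiber}
The real vectors in $U$ form a set of dimension $n+1<N-1$, so their image under $G$ is null. Together with Sard's theorem, this shows that for almost every $y$, the fiber $G^{-1}(y)$ is a compact one-dimensional manifold on which conjugation acts freely. Its quotient by conjugation is a finite union of circles, and $f$ is continuous on them.

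A continuous real function on a circle takes every value strictly between its extremes at least twice. So at most two points of each circle are singled out by their value of $f$. Thus $E$ meets almost every fiber of $G$ in a finite set. Near almost every point of $U$, the map $G$ is a coordinate projection in suitable local coordinates. By Fubini's theorem, $E$ is null. \qed

\section{A final remark}
Theorems \ref{trade} and \ref{lower} show that the least number of measurements for generic uniqueness is exactly $N+1$ when $L<N/2$ and $L\ne N/3$. For $L=1$, the least number allowing polynomial-time recovery in the sense of Theorem \ref{intro1} is $N+1$ or $N+2$, and we do not know which. For $L>1$, the interpolation \eqref{interp} has too few nodes, and our polynomial operation count requires $N+O(N/\log N)$ measurements. Finally, Approach \ref{A1} needs very accurate data, and Approach \ref{A2}, like the procedure of \cite{LMH}, assumes exact data. We do not claim stability under experimental levels of noise.

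\end{document}
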